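# Distributed Q-Learning from Sticky Exploration: Values, Conventions and the Failure of Precedent

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Q-learning lets independent agents in a deterministic cooperative environment learn optimistic Q-tables and agree on an optimal policy from a given training sequence. We ask whether these two abilities still come together in stochastic environments, and show that they do not. If every agent repeats its previous action in a state with some positive probability, however small, a model-free algorithm learns the optimistic tables exactly. Yet all learning rules may fail to coordinate with a probability bounded away from zero, whatever the amount of data. We characterize the finite families of noisy environments in which coordination is possible. For almost all repetition probabilities, a team can learn every environment if and only if at most one agent has two different sets of actions with equal exploration probability.

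## 1. Introduction

In a cooperative multi-agent Markov decision process (MAMDP), several agents act simultaneously and share one reward. Independent learners (Claus & Boutilier, 1998) see the state, the reward and their own action, but not the actions of their teammates.

Lauer and Riedmiller (2000) split the task of such learners into two parts: a) learning for each own action the best value that the teammates could complete it to, and b) agreeing on one of several optimal action vectors. In deterministic environments they solve a) by taking running maxima. They solve b) by precedent: every agent keeps its part of the first action vector that attained the best value. Neither rule influences the training sequence. They left stochastic environments open, because there an agent must maximize over its teammates and average over chance, while it observes the two only in combination.

What could tell a teammate from chance? A teammate may repeat itself, whereas the environment draws anew at every visit. We show that an arbitrarily weak tendency to repeat suffices to solve a).

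Does a training sequence that reveals the values also allow coordination? This is our main question. In deterministic environments the answer is yes. With noise, one might still hope to use a long streak of successes as a precedent. We prove that this and every other method can fail. Reliable coordination is possible only when it can be based on the *distribution* of each agent's observations. We then determine, for almost all repetition probabilities, which ways of exploring permit this in every environment.

## 2. Related Work

Hysteretic Q-learning (Matignon et al., 2007) softens the running maximum, but has no optimality guarantee under noise.

Guarantees in stochastic environments have been obtained by organizing the exploration. Brafman and Tennenholtz (2003) and Lauer and Riedmiller (2004) let the agents follow a common protocol. Arslan and Yüksel (2017) use long synchronized phases to reach an equilibrium, and Yongacoglu et al. (2022) use them to reach a team optimum. An unsynchronized variant (Yongacoglu et al., 2023) reaches equilibria.

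Closest to our first result is Best Possible Q-learning (Jiang & Lu, 2023), which computes the same optimistic tables. Its tabular version needs common epochs in which all agents keep deterministic policies, and its analysis uses exact expectations within each epoch. We need no common epochs and allow arbitrarily little persistence.

Crawford and Haller (1990) studied symmetry and precedent in coordination games. Boutilier (1996) considered conventions when actions are hidden by noise, and Barde et al. (2023) demonstrated failures of agreement in offline learning. Our impossibility result covers all learning rules that work from a given exploration process.

Recovering hidden structure from correlations at several lags is a method of scenery reconstruction (Matzinger & Lember, 2006; Finucane et al., 2014). Our use of distinct eigenvalues in Section 8 comes from there. The impossibility of agreement from *independent* noisy samples goes back to Witsenhausen (1975), and for such samples our Proposition 3 follows from reverse hypercontractivity (Mossel et al., 2013). We need it for samples with memory.

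## 3. Problem Description

There are $m\ge2$ agents, a finite set $A$ of at least two actions, a finite state set $S$, a fixed initial state and a discount factor $\beta\in(0,1)$. An action vector $u=(a^{(1)},\dots,a^{(m)})\in U=A^m$ in state $s$ produces an *outcome* $o=(r,s')$ with probability $p(o|s,u)$. Rewards take finitely many values in $[0,1]$. Every state can be reached from every other under suitable actions.

Write
$$(Hv)(s,u)=\sum_{r,s'}p(r,s'|s,u)\,(r+\beta v(s')).$$
The optimal values satisfy $Q^*=HV^*$ and $V^*(s)=\max_uQ^*(s,u)$. Let $U^*_s$ be the set of maximizers. A joint policy is optimal if it selects an element of $U_s^*$ in every state. The optimistic table of agent $j$ is
$$q_*^{(j)}(s,a)=\max_{u:\,a^{(j)}=a}Q^*(s,u).$$

**Sticky exploration.** Agent $j$ has a strictly positive distribution $\mu_j$ on $A$ and a repetition probability $\rho_j\in[0,1)$. At the first visit to a state it draws its action from $\mu_j$. At a later visit it repeats, with probability $\rho_j$, its action from the previous visit to that state. Otherwise it draws again from $\mu_j$. All these choices are independent. This is a per-state version of the sticky actions of Machado et al. (2018).

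Let $\mu=\mu_1\otimes\dots\otimes\mu_m$, and let $J_i$ be the operator that averages a function over coordinate $i$ with respect to $\mu_i$. The action vectors at successive visits to a state form a stationary Markov chain with kernel
$$K=\prod_i\big(J_i+\rho_i(I-J_i)\big)=\sum_{T\subseteq\{1,\dots,m\}}\Big(\prod_{i\in T}\rho_i\Big)P_T. \tag{1}$$
Here the $P_T=\prod_{i\in T}(I-J_i)\prod_{i\notin T}J_i$ are mutually orthogonal projections in $L^2(\mu)$ that sum to $I$. All entries of $K$ and $\mu$ are at least some $\kappa>0$. Hence every pair $(s,u)$ occurs infinitely often almost surely.

The process can be generated by preparing for each state an independent infinite *tape* of pairs $(u,o)$ and reading one entry per visit. Agent $j$'s *view* of a tape is the sequence of pairs $(a^{(j)},o)$.

**Learning rules.** A learning rule maps agent $j$'s history up to time $t$, together with a random seed, to a policy $\pi_t^{(j)}:S\to A$. These policies do not affect exploration. A rule is *universal* if in every MAMDP the joint policy $\Pi_t$ is optimal with probability tending to one. Rules may depend on $S,A,m,\beta$ and the exploration parameters. Our negative results also allow the seed to be shared.

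**Test environments.** For $g:U\to(0,1)$, let $\mathcal M[g]$ have states $0$ and $1$. The reward equals the current state, and the successor is $1$ with probability $g(u)$. Then $V^*(1)-V^*(0)=1$, so
$$Q^*(s,u)=s+\beta V^*(0)+\beta g(u).$$
The optimal action vectors are the maximizers of $g$.

## 4. Separating Teammates from Chance: Basic Idea

Some persistence is necessary.

**Example 1**
Suppose $\rho_i=0$ and $j\ne i$. Take a nonzero $h:A\to(-\frac12,\frac12)$ with $\mu_i$-mean zero, and put
$$g_a(u)=\tfrac12+\mathbf 1\{a^{(j)}=a\}\,h(a^{(i)}).$$
In every $\mathcal M[g_a]$, agent $j$ sees fair coin flips that are independent of its actions. But its only optimal action is $a$. So its table cannot be learned, and no rule is universal.

From now on we assume that all $\rho_i$ are positive.

Suppose an agent observes at each visit to $s$ a number whose conditional mean is $f(u)\ge0$. If $d$ observations came from the same hidden $u$, their product would have mean $\mu(f^d)=\sum_u\mu(u)f(u)^d$. The $d$-th root of this number tends to $\max f$.

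In fact the observations are separated by lags $l_1,\dots,l_{d-1}\ge1$. With $D$ denoting multiplication by $f$, their product has mean $\mu(DK^{l_1}D\cdots K^{l_{d-1}}D\mathbf 1)$. We therefore extrapolate to lag zero, using
$$G_k=\sum_{l=1}^k(-1)^{l-1}\binom kl K^l=I-(I-K)^k. \tag{2}$$
By (1), the spectrum of $K$ lies in $[\rho,1]$, where $\rho=\prod_i\rho_i>0$. Comparing the $L^2(\mu)$ norm with the maximum norm gives
$$\|G_k-I\|_\infty\le\varepsilon_k:=\kappa^{-1/2}(1-\rho)^k. \tag{3}$$
The coefficients in (2) require no knowledge of the teammates.

## 5. Learning the Optimistic Q-values

Each agent works in its own stages $k=2,3,\dots$, and we omit its index $j$. During stage $k$ it keeps a table $q_k$ fixed, starting with $q_2=0$. It puts $v_k(s)=\max_aq_k(s,a)$ and assigns to each transition the number
$$z=(1-\beta)(r+\beta v_k(s'))\in[0,1].$$

A *trial of order $d\le k$* in state $s$ lets $k$ visits to $s$ pass and then marks $d$ visits, beginning with the next one. The lags $l_1,\dots,l_{d-1}$ between marked visits are drawn independently, with $\Pr(l)=\binom kl/(2^k-1)$ for $1\le l\le k$. If $z_1,\dots,z_d$ are the numbers at the marked visits, the result is
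$$W=\prod_{i=1}^{d-1}\big((-1)^{l_i-1}(2^k-1)\big)\prod_{i=1}^dz_i.$$
Let $W(a)=W$ if the agent played $a$ at all marked visits, and $W(a)=0$ otherwise.

In each state the agent runs $N_k=k^{2k+2}4^{k^2}$ consecutive trials of order $k$, and denotes the average of $W(a)$ by $\overline W_k(s,a)$. For use in Section 6 it then runs $N_k$ trials of order $\lfloor\sqrt k\rfloor$, and denotes the average of $W$ by $\widetilde W_k(s)$. When all states are finished, it sets
$$q_{k+1}(s,a)=\frac{[\overline W_k(s,a)]^{1/k}}{1-\beta}, \tag{4}$$
where $[\,\cdot\,]$ is truncation to $[0,1]$.

The algorithm stores $O(|S||A|)$ numbers. It uses neither $m$ nor the exploration parameters, and the stages of different agents need not be aligned.

**Proposition 1**
*In every MAMDP, almost surely $\|q_k^{(j)}-q_*^{(j)}\|_\infty=O(1/k)$ for every agent $j$.*

**Proof:** Fix a state $s$. For the averages of $W$, let $f(u)=(1-\beta)(Hv_k)(s,u)$. For those of $W(a)$, multiply this function by $\mathbf 1\{a^{(j)}=a\}$.

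Condition on the complete past, including hidden actions, at the start of a trial. By (2), the trial has mean $\nu(D(G_kD)^{d-1}\mathbf 1)$, where $\nu$ is the law of the action vector at the first marked visit. The waiting period gives $\|\nu-\mu\|_1\le2(1-\kappa)^k$. By (3), the mean therefore differs from $\mu(f^d)$ by at most $\eta_k\|f\|_\infty^d$, where
$$\eta_k=(1+\varepsilon_k)^k-1+2(1-\kappa)^k\to0.$$

The deviations of successive trials from their conditional means are martingale differences. Their variance is at most $4^{k^2}$, since $|W|\le2^{k^2}$. By Chebyshev's inequality, their average exceeds $k^{-k}$ in absolute value with probability at most $k^{-2}$. By Borel–Cantelli, almost surely for all large $k$ every average satisfies
$$\big|\text{average}-\mu(f^d)\big|\le\eta_k\|f\|_\infty^d+k^{-k}. \tag{5}$$

Now take $d=k$. Since $\kappa\|f\|_\infty^k\le\mu(f^k)\le\|f\|_\infty^k$, the number $\overline W_k(s,a)$ is eventually within $k^{-k}$ of the interval $[\frac\kappa2\|f\|_\infty^k,\,2\|f\|_\infty^k]$. The inequality $|[x]^{1/k}-[y]^{1/k}|\le|x-y|^{1/k}$ yields
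$$q_{k+1}(s,a)=\max_{u:\,a^{(j)}=a}(Hv_k)(s,u)+O(1/k).$$
The error $e_k=\|q_k-q_*\|_\infty$ bounds $\|v_k-V^*\|_\infty$. Hence $e_{k+1}\le\beta e_k+O(1/k)$, which gives $e_k=O(1/k)$. ∎

If each state has a unique optimal action vector, the greedy policies are thus eventually optimal.

## 6. Coordination by Frequencies

Call a distribution *tied* if two different subsets have the same probability. If $\mu$ is not tied, the single number $\mu(U_s^*)$ identifies the set $U_s^*$, and every agent can estimate that number.

After stage $k$, with $d=\lfloor\sqrt k\rfloor$, the agent computes
$$\widetilde W_k(s)\big/\big((1-\beta)v_k(s)\big)^{d}, \tag{6}$$
which we read as zero if the denominator vanishes. It finds a nonempty subset of $U$ whose $\mu$-probability is nearest to (6). Its policy in $s$ is its own component of the lexicographically first element of that subset. This rule uses $\mu$, but not the $\rho_i$.

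**Proposition 2**
*If $\mu$ is not tied, then in every MAMDP the joint policy is almost surely optimal from some time on.*

**Proof:** If $V^*(s)=0$, every action vector is optimal in $s$. Otherwise put $c=(1-\beta)V^*(s)>0$. By Proposition 1,
$$f(u)=(1-\beta)Q^*(s,u)+O(1/k),\qquad (1-\beta)v_k(s)=c+O(1/k).$$
Since $d\to\infty$ and $d/k\to0$, we get $(f(u)/c)^d\to\mathbf 1\{u\in U_s^*\}$ and $((1-\beta)v_k(s)/c)^d\to1$. Also $k^{-k}/c^d\to0$. By (5), the quotient (6) tends to $\mu(U_s^*)$. So all agents eventually select the set $U_s^*$. ∎

**Example 2**
Let $A=\{0,\dots,n-1\}$ and $\mu_j(a)\propto x^{an^{j-1}}$, where $x\ne1$ is a positive rational. The probabilities of the action vectors are proportional to distinct powers of $x$. A tie would make $x$ a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$, which the rational root theorem excludes. Taking $x$ near $1$ and the $\rho_i$ near $0$, we obtain a universal rule for exploration parameters arbitrarily close to those of independent uniform sampling.

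## 7. The Failure of Precedent

Was the bias in Example 2 needed? To answer this, we describe what any rule can achieve.

Call an MAMDP *noisy* if in each state the set of possible outcomes does not depend on the action vector. All $\mathcal M[g]$ are noisy.

Write $\mathcal M\sim_j\mathcal M'$ if agent $j$'s view of each tape has the same law in both environments. Its whole history then has the same law, because the probability of a history is a product over the tapes.

A *convention* for a family of MAMDPs assigns to each member $\mathcal M$ an optimal joint policy $(c_1(\mathcal M),\dots,c_m(\mathcal M))$ such that
$$\mathcal M\sim_j\mathcal M'\quad\Longrightarrow\quad c_j(\mathcal M)=c_j(\mathcal M').$$
Unlike a precedent, a convention makes no use of particular events during training.

We first show that likely events of different agents must sometimes occur together. Call a finite, possibly inhomogeneous Markov chain *$\alpha$-positive* if all its initial and transition probabilities are at least $\alpha>0$. We use the following fact twice.

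> **(P)** A law on $\Omega^n$ proportional to $\omega_1(z_1)\prod_{t\ge2}\omega_t(z_{t-1},z_t)$, with all weights in $[\theta,1]$, is that of a $\theta^2/|\Omega|$-positive chain.

Indeed, put $b_n=1$ and $b_t(z)=\sum_{z'}\omega_{t+1}(z,z')b_{t+1}(z')$. Any two values of $b_t$ have ratio at least $\theta$. The transition probabilities are proportional to $\omega_t(z,z')b_t(z')$, and the initial ones to $\omega_1b_1$.

**Proposition 3**
*Let $Z_1,\dots,Z_n$ be an $\alpha$-positive chain on $A^m$. For each $j$, let $\mathcal E_j$ be an event of probability at least $\epsilon>0$ that depends only on the $j$-th components. Then $\Pr(\bigcap_j\mathcal E_j)\ge\gamma$, where $\gamma>0$ depends only on $\alpha,\epsilon$ and $m$, and not on $n$.*

The first two steps of the proof adapt known methods: the martingale approach to spectral gaps (Lu & Yau, 1993), concentration for contracting chains (Marton, 1996), and the level-one inequality (Talagrand, 1996).

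**Proof:** Write $Z_t=(X_t,Y_t)$ for a partition of the components into two groups. It suffices to treat an event $\mathcal E$ of $X$ and an event $\mathcal F$ of $Y$, both of probability at least $\epsilon$. The general case follows by adding one agent at a time.

*1. A variance bound.* For a function $\psi$ of the path, let $\nabla_t\psi(z)$ be the largest absolute change of $\psi(z)$ caused by altering $z_t$ alone. We claim that
$$\operatorname{Var}\psi(Z)\le4\alpha^{-3}\,\mathsf E\sum_t(\nabla_t\psi(Z))^2. \tag{7}$$

Fix $t$. Let $Z'$ be a copy of the chain that agrees with $Z$ before time $t$, moves independently from time $t$ until the two meet, and follows $Z$ afterwards. The $t$-th increment of the Doob martingale of $\psi(Z)$ is
$$\xi_t=\mathsf E[\psi(Z)-\psi(Z')\mid Z_1,\dots,Z_t].$$
Let $\mathcal N_i$ be the event that the copies differ at all times $t,\dots,i$, and put $Z^i=(Z'_1,\dots,Z'_i,Z_{i+1},\dots,Z_n)$. Telescoping gives
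$$|\psi(Z)-\psi(Z')|\le\sum_{i\ge t}\mathbf 1_{\mathcal N_i}\nabla_i\psi(Z^i).$$
For every path $z$,
$$\Pr(\mathcal N_i,\ Z^i=z)\le\alpha^{-1}(1-\alpha)^{i-t+1}\Pr(Z=z).$$
This holds because $Z$ must avoid $z$ at times $t,\dots,i$, and its step to $z_{i+1}$ is at most $\alpha^{-1}$ times as likely as the step from $z_i$ to $z_{i+1}$. Therefore
$$\|\xi_t\|_2\le\alpha^{-1/2}\sum_{i\ge t}(1-\alpha)^{(i-t+1)/2}\,\|\nabla_i\psi(Z)\|_2.$$
The geometric factors sum to at most $2/\alpha$. Young's convolution inequality and $\operatorname{Var}\psi(Z)=\sum_t\|\xi_t\|_2^2$ give (7).

*2. A gradient bound.* Put $h(x)=\Pr(\mathcal F\mid X=x)>0$ and $\phi=-\log h$. Fix $x$, and for each $t$ choose a path $x^t$ that differs from $x$ at most at position $t$. In this step all expectations are conditional on $X=x$. By (P), $Y$ is then an $\alpha^3$-positive chain. The ratio
$$w_t(y)=\frac{\Pr(Y=y\mid X=x^t)}{\Pr(Y=y\mid X=x)}$$
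has mean one, lies in $[\alpha^4,\alpha^{-4}]$, and depends only on $y_{t-1},y_t,y_{t+1}$. Moreover,
$$\Delta_t:=\mathsf E[w_t-1\mid\mathcal F]=h(x^t)/h(x)-1.$$

For real numbers $c_t$ let $\Sigma=\sum_tc_t(w_t-1)$. Two copies of $Y$ can be made to meet with probability at least $\alpha^3$ per step. So the $i$-th increment of the Doob martingale of $\Sigma$ is bounded in absolute value by
$$\alpha^{-4}\sum_{t\ge i-1}|c_t|\,(1-\alpha^3)^{\max(t-i-1,\,0)}.$$
By Young's inequality, the squares of these bounds sum to at most $C\sum_tc_t^2$, with $C=\alpha^{-8}(2+\alpha^{-3})^2$. Jensen's inequality and Hoeffding's lemma now give
$$\sum_tc_t\Delta_t\le\log\mathsf E[e^\Sigma\mid\mathcal F]\le\phi(x)+\log\mathsf Ee^\Sigma\le\phi(x)+\frac C2\sum_tc_t^2.$$
Choosing $c_t=\Delta_t/C$ shows that $\sum_t\Delta_t^2\le2C\phi(x)$.

Since $1+\Delta_t\ge\alpha^4$, we have $|\phi(x^t)-\phi(x)|\le\alpha^{-4}|\Delta_t|$. The $x^t$ were arbitrary. Hence $\psi=\sqrt{1+\phi}$ satisfies, at every $x$,
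$$\sum_t(\nabla_t\psi)^2\le\frac{\sum_t(\nabla_t\phi)^2}{1+\phi}\le2C\alpha^{-8}.$$

*3. Conclusion.* By (7), $\operatorname{Var}\psi(X)\le\sigma^2:=8C\alpha^{-11}$. The event $\mathcal G=\{|\psi-\mathsf E\psi|\le2\sigma/\sqrt\epsilon\}$ thus has probability at least $1-\epsilon/4$. Since $\mathsf Eh(X)\ge\epsilon$, the event $\{h\ge\epsilon/2\}$ has probability at least $\epsilon/2$, so it meets $\mathcal G$. Consequently, everywhere on $\mathcal G$,
$$\psi\le L:=\sqrt{1+\log(2/\epsilon)}+4\sigma/\sqrt\epsilon.$$
It follows that $\Pr(\mathcal E\cap\mathcal F)\ge\mathsf E[\mathbf 1_{\mathcal E\cap\mathcal G}\,h(X)]\ge\frac34\epsilon\,e^{-L^2}$. ∎

**Proposition 4**
*Let $\mathcal C$ be a finite family of noisy MAMDPs that differ only in $p$.*

*a) If $\mathcal C$ has a convention, some rule is almost surely optimal from some time on in every member.*

*b) Otherwise there is $\delta>0$ such that, for every rule and every time $t$, some member satisfies $\Pr(\Pi_t\text{ is not optimal})\ge\delta$.*

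**Proof:** a) By the ergodic theorem, the frequencies of words in agent $j$'s views converge to their probabilities. Finitely many words separate the $\sim_j$-classes of $\mathcal C$. So the agent eventually identifies its class and outputs $c_j$.

b) Join two members if they are $\sim_j$-equivalent for some $j$. Some connected component has no convention, and we restrict $\mathcal C$ to it. The public history of states and rewards up to time $t$ is part of every agent's history. It therefore has the same law in all members.

Fix a public history of positive probability, and fix the seeds. For each $\mathcal M$, let $c_j(\mathcal M)$ be the conditionally most probable value of $\pi_t^{(j)}$, with ties broken in a fixed order. This value depends only on the $\sim_j$-class of $\mathcal M$, and its conditional probability is at least $|A|^{-|S|}$. Since there is no convention, $(c_1(\mathcal M),\dots,c_m(\mathcal M))$ is not optimal for some $\mathcal M$.

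In that $\mathcal M$, sort the action vectors first by state and then by time. Their conditional law is proportional to a product with one factor per visit. The factor is $\mu(u)p(o|s,u)$ at a first visit, and $K(u',u)p(o|s,u)$ at a later visit with predecessor $u'$. Because $\mathcal M$ is noisy, all factors lie in $[\kappa p_{\min},1]$, where $p_{\min}$ is the least positive outcome probability in $\mathcal C$.

By (P) and Proposition 3, all agents output their $c_j(\mathcal M)$ together with conditional probability at least some $\gamma>0$. This constant is independent of the rule, the time, the history and the seeds. So the conditional failure probabilities, summed over $\mathcal C$, are at least $\gamma$. Integrating over the common law of history and seeds proves the claim with $\delta=\gamma/|\mathcal C|$. ∎

**Example 3**
Two agents explore $A=\{-1,1\}$ with uniform $\mu_j$ and any $\rho_j\in(0,1)$. For $0<\theta<\frac12$ let
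$$g_\pm(u)=\tfrac12\pm\theta a^{(1)}a^{(2)}.$$
Negating the teammate's actions shows that $\mathcal M[g_+]\sim_j\mathcal M[g_-]$ for both agents. The two environments have disjoint sets of optimal vectors, so there is no convention.

Thus both agents learn their optimistic tables exactly, but no rule makes the failure probability tend to zero in both environments. This holds however close $\theta$ is to $\frac12$. At $\theta=\frac12$ the environments are deterministic, and the precedent rule of Lauer and Riedmiller succeeds almost surely.

## 8. Exploration that Permits Coordination

Call the repetition probabilities *generic* if, for each $j$, the products $\prod_{i\in T}\rho_i$ over the subsets $T$ of $j$'s teammates are distinct. This always holds for two agents, and it holds outside a null set for any $m$.

**Proposition 5**
*a) If two of the distributions $\mu_j$ are tied, no universal rule exists.*

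*b) If three agents have the same parameters $(\rho_j,\mu_j)$, no universal rule exists.*

*c) If the repetition probabilities are generic and at most one $\mu_j$ is tied, there is a rule that in every MAMDP is almost surely optimal from some time on.*

*Thus, for generic repetition probabilities, a universal rule exists if and only if at most one $\mu_j$ is tied. If all agents explore alike, one exists if and only if $m=2$ and their distribution is not tied.*

**Proof:** a) Let $\mu_1$ and $\mu_2$ be tied. For $i=1,2$ there are disjoint nonempty sets $B_i,B_i'$ of equal $\mu_i$-probability. Put $\chi_i=\mathbf 1_{B_i}-\mathbf 1_{B_i'}$ and
$$g_\pm(u)=\tfrac12\pm\tfrac14\chi_1(a^{(1)})\chi_2(a^{(2)}).$$
Along a tape, the sequence $\chi_i(a^{(i)})$ has the same law as its negative and is independent of the other agents' actions. Choosing $i\in\{1,2\}\setminus\{j\}$ shows that $\mathcal M[g_+]\sim_j\mathcal M[g_-]$ for every $j$. The optimal sets are disjoint, so Proposition 4b applies.

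b) Let the agents be $1,2,3$, and fix $a_0\in A$. Put $g_{il}=\frac34$ if exactly one of the agents $i,l$ plays $a_0$, and $g_{il}=\frac14$ otherwise. Exchanging agents 2 and 3 gives $\mathcal M[g_{12}]\sim_1\mathcal M[g_{13}]$, and the same argument applies to agents 2 and 3.

Under a convention, each of the three agents would therefore act alike in the two environments that involve it. In state $0$, exactly one agent of each of the three pairs would have to play $a_0$. This is impossible, so Proposition 4b applies.

c) Number the agents so that $\mu_1,\dots,\mu_{m-1}$ are not tied. Let $L_j(p,s)$ be the set of prefixes $(a^{(1)},\dots,a^{(j)})$ of elements of $U_s^*$. We show that agent $j$ can learn this set. It then outputs the last entry of the lexicographically first prefix. Together these entries form the lexicographically first optimal vector.

*1. An equivalence of functions.* Let $T$ be a set of agents, with product measure $\mu_T$. For $f:A^T\to\mathbb R^n$, let $D_1,\dots,D_n$ be the multiplications by its components. Write $f\equiv f'$ if, for every product $M$ of operators $D_c$ and $J_i$ with $i\in T$, the number $\mu_T(M\mathbf 1)$ is the same for $f$ and $f'$. For $T=\emptyset$ this means $f=f'$. The relation $f\equiv f'$ has four consequences.

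(i) $\varphi\circ f\equiv\varphi\circ f'$ for every map $\varphi$ between Euclidean spaces. Indeed, $\varphi$ agrees with a polynomial map on the finitely many values of $f$ and $f'$.

(ii) $J_if\equiv J_if'$ as functions on $A^{T\setminus\{i\}}$. Indeed, on functions that do not depend on coordinate $i$, the operator $J_iD_c$ is multiplication by $J_if_c$.

(iii) For scalar functions, the maxima of $f$ and $f'$ over coordinate $i$ are equivalent. To see this, let $y$ range over the values of both functions. The maximum of $f$ is the largest $y$ with $J_i\mathbf 1\{f=y\}>0$, so (i) and (ii) apply. Repeating the step gives $\max f=\max f'$.

(iv) If no $\mu_i$ with $i\in T$ is tied, then $f=f'$. We use induction on $|T|$. By (i), (ii) and the induction hypothesis, $J_i\mathbf 1\{f=y\}=J_i\mathbf 1\{f'=y\}$ for all $y$. With the other coordinates fixed, the sets of $a^{(i)}$ on which $f=y$ and on which $f'=y$ thus have equal probability. Since $\mu_i$ is not tied, they coincide.

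*2. The law of the views determines $L_j$.* This step uses only the tapes, so it needs no reachability assumption. Let $p\sim_jp'$ and fix $s$. Let $T$ be the set of $j$'s teammates and $K_T$ their exploration kernel. For $b\in A^T$ put $f_{a,o}(b)=p(o|s,(a,b))$, where $a$ is agent $j$'s action.

Given agent $j$'s actions $a_1,\dots,a_n$ on the tape, the outcomes $o_1,\dots,o_n$ have probability
$$\mu_T(D_{a_1,o_1}K_TD_{a_2,o_2}\cdots K_TD_{a_n,o_n}\mathbf 1).$$
These numbers agree for $p$ and $p'$. Since $\sum_oD_{a,o}=I$, they still agree if each $K_T$ is replaced by any positive power of $K_T$. By linearity, the same holds for any polynomials without constant term.

By genericity, the eigenvalues in the decomposition (1) of $K_T$ are distinct and nonzero. So each projection in that decomposition is such a polynomial, and hence so are $I$ and all products of the $J_i$. Factors $J_i$ at either end of a product have no effect. Thus $f\equiv f'$.

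Let $H'$ be the operator $H$ of $p'$. By (i), $(Hv)(s,(a,\cdot))\equiv(H'v)(s,(a,\cdot))$ for all $v,s,a$. By (iii), the two Bellman optimality operators coincide, so $p$ and $p'$ have the same $V^*$. Their functions $Q^*(s,(a,\cdot))$ are therefore equivalent.

For $j=m$, (iv) shows that these functions are equal. For $j<m$, (iii) and (iv) show that their maxima over $a^{(m)}$ are equal. In both cases $L_j(p,s)=L_j(p',s)$.

*3. Learning $L_j$.* Words of length $\ell=2|U|$ suffice to decide whether $p\sim_jp'$, by a classical argument (cf. Blackwell & Koopmans, 1957). The difference between the two probabilities of a word $w$ has the form $\xi^\top B_{w_1}\cdots B_{w_n}\mathbf 1$, with matrices of dimension $2|U|$. The spans of the vectors $B_{w_1}\cdots B_{w_i}\mathbf 1$ with $i\le n$ grow strictly with $n$ until they stabilize, so they have stabilized by $n=\ell$.

Let $n_s$ be the current number of visits to $s$. Agent $j$ considers all kernels $p'$ whose rewards are among those it has seen. It calls $p'$ *plausible* if, in every state $s$, the probability of each word of length $\ell$ is within $n_s^{-1/4}$ of its observed frequency. It estimates $L_j(p,s)$ by the union of the sets $L_j(p',s)$ over all plausible $p'$. If no kernel is plausible, it outputs an arbitrary policy.

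Almost surely all rewards are eventually seen, after which the kernels range over a fixed compact set. By the law of the iterated logarithm for finite Markov chains, the true $p$ is eventually plausible. So the estimate eventually contains $L_j(p,s)$.

Conversely, suppose a prefix belongs to the estimate infinitely often. The corresponding plausible kernels have a limit point $p'$. It has the same word probabilities of length $\ell$ as $p$, so $p'\sim_jp$. Since $Q^*$ is continuous in the kernel, the prefix lies in $L_j(p',s)=L_j(p,s)$. There are finitely many prefixes, so the estimate is eventually exact. ∎

## 9. Discussion

In stochastic environments, the two tasks of distributed Q-learning need different properties of the training sequence.

For a), the optimistic values, persistence is what matters. Any positive repetition probabilities let an agent separate its teammates from chance, with tables of the original size and without synchronization. A single teammate who never deliberately repeats can make this impossible.

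For b), coordination, asymmetry is needed as well. In noisy environments a precedent cannot be made reliable, and the agents need a convention. For generic repetition probabilities, every environment can be learned exactly when at most one exploration distribution is tied. The common choice of uniform exploration never suffices, and neither does any setting shared by three agents.

The positive results concern learnability rather than speed. We prove an error of order $1/k$ after $\exp(O(k^2))$ visits to each state, and both coordination rules involve exhaustive searches. The negative results concern a given exploration process. Agents that try out their current policies and react to failure have further ways to break symmetry. The best attainable rates remain open, as does a complete classification for nongeneric repetition probabilities.
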